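# Jumps in the Reliability Function of Broadcast Channels with Degraded Message Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a broadcast channel in which a common message is sent to two receivers and a private message is sent to the stronger one. Kaspi and Merhav noticed that their random coding exponent for the strong user drops abruptly at a certain private rate. We ask whether the best possible codes behave in the same way, and we show that they can.

Suppose that both links are binary symmetric, and that the capacity of the weak link is below that of the strong link but not below its critical rate. Then the strong user's reliability function is discontinuous at every pair of positive rates whose sum is the weak user's capacity. The height of the jump is proportional to the common rate, up to a polylogarithmic factor.

A similar jump occurs for two identical channels with positive transition probabilities, at sum rates between the critical rate and capacity. It appears as soon as the common message is required to beat the sphere-packing exponent, so the error exponent region is not convex. Both results follow from a single-user converse that uses a test channel with memory.

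## 1. Introduction

In the broadcast channel (BC) of Cover [1], one transmitter serves several receivers. We treat two receivers with degraded message sets: the strong user decodes a common and a private message, and the weak user decodes only the common one. The capacity region was determined by Körner and Marton [2]. It is attained by the hierarchical codes of Bergmans [3], in which the common message selects a cloud and the private message selects a codeword within it.

Error exponents for such codes were derived by Gallager [4], by Körner and Sgarro [5], who also gave upper bounds, and by Kaspi and Merhav [6], who analyzed optimal decoding. Later work found the exact exponents of the constant composition ensemble [7], expurgated exponents [8], and exponents with an erasure option [9]. For the Gaussian BC, exponent regions were bounded in [10] and second-order rates were studied in [11]. When the two channels are identical, the problem becomes that of bit-wise unequal error protection, which was studied at capacity in [12].

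Our starting point is a numerical observation in [6, Section 4.3]. There, the strong user's exponent is maximized subject to a requirement on the weak user, and the resulting curve falls abruptly at a critical private rate. Below that rate, the weak user can afford to decode both messages, so an unstructured codebook is admissible. Above it, the ensemble must be clustered.

This explains the behavior of one bound for one ensemble. It leaves open whether better codes could bridge the drop. In the single-user case, the reliability function is continuous at all rates above the critical rate.

In this work, we show that the drop is a property of the channel. For binary symmetric channels (BSCs), when the sum rate at the drop is at least the strong user's critical rate, we prove that it occurs at every positive common rate. We determine its height up to a polylogarithmic factor. We prove a parallel result for unequal error protection at high rates over any channel with positive entries. We are not aware of an earlier converse that exhibits such a discontinuity.

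The usual change of measure to a memoryless test channel does not reveal the jump. On the BSC, it gives just above the critical private rate the same value that is attained just below it. We therefore perturb the test channel, letter by letter, according to the posterior distribution of the codeword.

Several ingredients are borrowed. Splitting the block into a list stage and a final stage goes back to [15]. Our entropy profile is an integrated EXIT function [16]. Conditioning on the past of one channel and the future of another is the device of [17]. We also use exponential weights [18] and, in the spirit of wringing [19], a small amount of side information. Perturbing noise along an adapted drift was suggested by the Gaussian argument of Eldan and Lee [20].

Section 2 gives the setting, and Section 3 states the results. Section 4 derives the single-user converse. Section 5 derives the broadcast results and ends with a numerical example. Two lemmas are proved in the Appendix.

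## 2. Preliminaries

All alphabets are finite, logarithms are natural, and $[x]^+=\max(x,0)$. Bold letters denote vectors of length $n$. We write $W_x$ for the row $W(\cdot|x)$ of a channel $W$, and $C(W)$ for its capacity. A channel is *positive* if all its entries are. The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$, and $C_p=\log 2-h(p)$.

Define
$$E_r(R,P,W)=\min_V\{D(V\|W|P)+[I(P,V)-R]^+\},\qquad E_{sp}(R,P,W)=\min_{V:\,I(P,V)\le R}D(V\|W|P),$$
and let $E_r(R)$ and $E_{sp}(R)$ be their maxima over $P$. We use the following standard facts [13, Ch. 10], [14, Ch. 5].

- A random code of rate $R$ and composition $P$ attains the exponent $E_r(R,P,W)$.
- Over a positive channel, codes of rate $R$ have exponent at most $E_{sp}(R)$, which is continuous for $R>0$. If their compositions tend to $P$, the exponent is at most $E_{sp}(R',P,W)$ for every $R'<R$.
- $E_r(R)=E_{sp}(R)$ when $R$ is at least the critical rate $R_{cr}(W)$.
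- For a BSC with crossover probability $q$, we have $E_{sp}(C_p)=d(p\|q)$ for $q\le p<1/2$. The uniform input gives $E_r(C_p)=d(p\|q)$ when $q\le p\le p_{cr}(q)=\sqrt q/(\sqrt q+\sqrt{1-q})$.

The BC consists of a channel $W_1$ to the strong user and a channel $W_2$ to the weak user. A code assigns a codeword to each pair $(m,i)$ of a common message of rate $R_{yz}$ and a private message of rate $R_y$. No structure is assumed. The codewords that share a value of $m$ form a *cloud*, and we write $R=R_y+R_{yz}$.

A pair $(E_y,E_z)$ is *attainable* if, for some sequence of codes, both average error probabilities vanish, with exponents at least $E_y$ for the strong user and $E_z$ for the weak user. The strong user's reliability function is
$$E_y^*(R_y,R_{yz},E_z)=\sup\{E_y:\ (E_y,E_z)\text{ is attainable}\}.$$
It is non-increasing in $E_z$. It is also non-increasing in $R_y$, since we may keep a random subset of the private messages.

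Throughout, $\phi$ denotes a function of the form
$$\phi(r)=\frac{c\,r}{\log^K(e+1/r)},\qquad c,K>0. \tag{1}$$

## 3. Main Results

### 3.1 The jump

**Theorem 1.** *Let $W_1,W_2$ be BSCs with crossover probabilities $0<p_y\le p_z<1/2$. Let $E_z=d(p\|p_z)$, where $p\ge p_z$ and $p_y<p\le p_{cr}(p_y)$. Let $0<R_{yz}<C_p$ and $R_c=C_p-R_{yz}$. Then*
$$\lim_{R_y\uparrow R_c}E_y^*(R_y,R_{yz},E_z)=d(p\|p_y),\qquad \lim_{R_y\downarrow R_c}E_y^*(R_y,R_{yz},E_z)=d(p\|p_y)-J,$$
*where*
$$\phi(R_{yz})\le J\le \frac{R_{yz}}{C_p}\,d(p\|p_y)$$
*and $\phi$ depends only on $p_y$ and $p$.*

The basic case is $p=p_z$, in which the weak user is only required to be reliable. The discontinuity then runs along the segment $R_y+R_{yz}=C(W_2)$, through the interior of the capacity region.

**Theorem 2.** *Let $W_1=W_2=W$ be positive, let $R_y,R_{yz}>0$, and let $R_{cr}(W)\le R<C(W)$. Then $E_y^*(R_y,R_{yz},E_z)=E_{sp}(R)$ for $0\le E_z\le E_{sp}(R)$, whereas*
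$$\lim_{E_z\downarrow E_{sp}(R)}E_y^*(R_y,R_{yz},E_z)=E_{sp}(R)-J,\qquad \phi(R_{yz})\le J\le\frac{R_{yz}}{R}E_{sp}(R).$$
*Here $\phi$ depends only on $W$ and $R$. In particular, the set of attainable pairs is not convex.*

Thus, protecting a positive fraction of the bits slightly better costs the remaining bits a fixed amount, however slight the improvement.

When the private rate is small, a jump can be established for more general channels by an elementary argument.

**Proposition 1.** *Let $W_1$ be positive and let $W_2$ have distinct rows. Suppose that $I(P,W_1)>C(W_2)$ for some $P$ that achieves $C(W_2)$. Then $E_y^*(\cdot,R_{yz},0)$ is discontinuous at $R_y=C(W_2)-R_{yz}$ for all $R_{yz}<C(W_2)$ sufficiently close to $C(W_2)$.*

Two limitations should be noted.

**1.** We do not determine $J$ exactly, and we do not know whether the logarithmic factor in (1) is needed.

**2.** For $p>p_{cr}(p_y)$, the left limit involves the single-user reliability function below the critical rate, which is in general unknown. There we prove a jump only for $E_z=0$, and only for small private rates or under list decoding (Section 5.3).

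### 3.2 A single-user bound

Let $W,V$ be channels from $\mathcal X$ to $\mathcal Y$, and let $P,Q$ be distributions on $\mathcal X$ and $\mathcal Y$. Suppose that, for every $x$,
$$V(y|x)\ \propto\ W(y|x)^{\frac1{1+\rho}}\,Q(y)^{\frac{\rho}{1+\rho}}. \tag{2}$$
Put $C=D(V\|Q|P)$ and $D_0=D(V\|W|P)$. Let $\omega>0$ be a lower bound on $\rho$, $1/\rho$, $D_0$, and all entries of $W$, $V$ and $Q$.

**Theorem 3.** *There is a function $\phi$ of the form (1), depending only on $\omega$, with the following property. Fix $r,\epsilon>0$ and a list size $L$. Suppose that for infinitely many $n$ there is a code $\mathcal C_n$ of constant composition $P_n\to P$ such that:*

*(a) $\log|\mathcal C_n|\le n(C-r)+o(n)$;*

*(b) $H(\mathbf X|\mathbf Y)\ge3\epsilon n$ when a uniformly drawn codeword is sent over $V$;*

*(c) over $W$, some decoder with lists of size $L$ has maximal error probability at most $e^{-nE}$.*

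*Then $E\le D_0-\phi(r)$.*

The classical change of measure gives $E\le D_0$ from (b) and (c). Theorem 3 says that a code which fails on $V$ while leaving a gap $r$ in rate must do strictly worse. The loss does not depend on $\epsilon$, and this is what produces a jump.

## 4. Derivation of the Single-User Bound

In this section we prove Theorem 3. We construct a channel with memory that is closer to $W$ than $V$ is, and on which the code still cannot be decoded.

The letters $c,K$ denote positive constants that depend only on $\omega$ and may change from line to line. Since $r\le C\le\log(1/\omega)$, we can arrange that $\phi(r)\le\omega/2$. We may therefore assume $E\ge\omega/2$. We pass to subsequences freely, and we put
$$N=n^{2/3},\qquad \eta=n^{-3/4},$$
ignoring the rounding of $N$, $n/N$ and $\sqrt n$.

### 4.1 The entropy profile

Let $\mathbf X$ be uniform on $\mathcal C_n$, with repeated codewords regarded as distinct. Let $\sigma$ be an independent, uniformly drawn ordering of the $n$ positions.

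At time $t$, an observer receives a *look* $(\sigma_t,Y_t)$, where $Y_t$ is the output of a channel $T_t$ fed by $X_{\sigma_t}$. The channel $T_t$ has entries at least $\omega/2$. It may depend on $\sigma_t$ and on everything seen earlier, which we call the *record*. A look is *plain* if $T_t=V$. Let
$$\Lambda_t=\sum_{s\le t}\log\frac{T_s(Y_s|X_{\sigma_s})}{W(Y_s|X_{\sigma_s})}.$$

For a record $F$ at time $t$ and for $t\le k\le n$, let $Z_{t+1}^k$ be fictitious plain looks at positions $\sigma_{t+1},\dots,\sigma_k$. Define
$$\ell_F(k)=\mathbf E\big[-\log \Pr(\mathbf X|F,Z_{t+1}^k)\,\big|\,\mathbf X,F\big],\qquad H_F(k)=\mathbf E[\ell_F(k)|F].$$
Thus $H_F(k)$ is the equivocation that would remain if we continued with plain looks up to time $k$.

At the times $t=0,N,2N,\dots,n$, we add a *label* to the record. It lists the integer parts of $\Lambda_t$ and of $\ell_F(k)$ for $k=t,t+\sqrt n,t+2\sqrt n,\dots$. A label is a function of $\mathbf X$ and of the earlier record. Its entries are $O(n)$, so it takes at most $M_0=e^{O(\sqrt n\log n)}=e^{o(N)}$ values. Let $F_j$ be the record at time $jN$, label included, and write $H_j=H_{F_j}$.

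**Lemma 1.** *The label at time $0$ has a value such that, conditionally on it, the following hold for large $n$ and any choice of the channels $T_t$.*

*(a) $|\ell_F(k)-\ell_F(k-1)|\le K$, and adding one look to $F$ changes $\ell_F(k)$ by at most $K$.*

*(b) $\mathbf E\max_{k\ge(j+1)N}|H_{j+1}(k)-H_j(k)|^2=O(N^2)$, uniformly in $j$.*

*(c) $H_0(k)\ge2\tau(n-k)$ for all $k$, where $\tau>0$ depends only on $\omega$.*

The proof is in Appendix A.1. From now on we condition on this value, so that $H_0$ is deterministic. Define
$$\mu(\lambda)=\lim_{n\to\infty}\frac1n\max_{0\le k\le n}\{(n-k)(C-\lambda)-H_0(k)\}.$$
The limit exists along a subsequence, because these functions of $\lambda$ are 1-Lipschitz and locally uniformly bounded. Taking $k=0$, and using Lemma 1(c), we get respectively
$$\mu(\lambda)\ge r-\lambda,\qquad \mu(C-2\tau)\le0. \tag{3}$$

### 4.2 Perturbing one letter

Let $(S,U,X)$ be finite random variables, where $S$ is a function of $U$ and $X$ has law $P'$. Put $C'=D(V\|Q|P')$ and $D'=D(V\|W|P')$. For a channel $T(y|x,s)$, the subscript $T$ indicates that, given $(U,X)$, the output $Y$ is drawn from $T(\cdot|X,S)$. Divergences between channels are averaged over $(S,X)$.

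**Lemma 2.** *There are constants $c_0>0$ and $K_0\ge1$, depending only on $\omega$, with the following property. Suppose that $D'\ge\omega/2$ and*
$$0<\Gamma\le\lambda\le\min\{\Gamma+c_0\sqrt\Gamma,\ C'-\tau\}.$$
*Then there are $\gamma\ge0$ and a channel $T(y|x,s)$, with entries at least $\omega/2$, such that*
$$D(T\|W)\le D'-\gamma, \tag{4}$$
$$I_T(X;Y|U)\le\max\{I_V(X;Y|U),\,C'-\lambda\}-\gamma, \tag{5}$$
$$I_T(X;Y|S)\ge C'-\Gamma-K_0\gamma. \tag{6}$$

The proof is in Appendix A.2. Inequality (4) saves divergence, and (5) will preserve equivocation. Inequality (6) will force the total saving to be large, because the code has only a limited amount of information to reveal.

### 4.3 The test channel

**Lemma 3.** *If $0<\Gamma\le\lambda\le\min\{\Gamma+c_0\sqrt\Gamma,\ C-2\tau\}$, then*
$$\mu(\Gamma)\le K_0\max\{\mu(\lambda),\,D_0-E\}.$$

*Proof.* Let $t_0$ attain the maximum that defines $\mu(\Gamma)$, rounded to a multiple of $N$. Define
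$$A_j(k)=H_j(k)-(n-k)(C-\lambda),\qquad \Psi_j=-\frac1\eta\log\sum_{k=jN}^ne^{-\eta A_j(k)}.$$
Then $\Psi_0=-n\mu(\lambda)+o(n)$. At the other end, $\Psi_{n/N}$ is the entropy of $\mathbf X$ given the realized final record, which we denote by $H_{\rm end}$.

**The construction.** Consider the block $jN<t\le k_1$, where $k_1=(j+1)N$, and condition on $F_j$. For $jN\le k\le n$, put
$$w(k)=e^{-\eta A_j(k)}\Big/\sum_{k'\ge k_1}e^{-\eta A_j(k')}.$$
Let $\kappa$ be an independent index with law $w$ on $\{k_1,\dots,n\}$. At time $t$, let $S$ consist of $\sigma_t$ and the earlier looks of the block. Let $X=X_{\sigma_t}$ and $U=(S,\kappa,Z_{t+1}^\kappa)$.

If $t\le t_0$, take $T_t=V$ and $\gamma_t=0$, so that (4) and (5) hold trivially. If $t>t_0$, take $T_t$ and $\gamma_t$ from Lemma 2. The numbers $\gamma_t$ in the block are functions of $F_j$.

Here $P'$ is the conditional mean, given $F_j$, of the composition of $\mathbf X$ on the unvisited positions. These positions form a uniformly drawn set of size at least $N$. By Hoeffding's bound for sampling without replacement and Markov's inequality, $P'=P+o(1)$ in all blocks simultaneously, with probability tending to one. On this event, Lemma 2 applies, $C'=C+o(1)$ and $D'=D_0+o(1)$. In any block where its hypotheses fail, we use plain looks.

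Let $\bar H_t(k)$ be the conditional mean, given $F_j$, of $H_F(k)$, where $F$ is the record at time $t$ before any new label. Plain looks are exchangeable, and $\sigma_t$ alone carries no information about $\mathbf X$. Hence
$$I_V(X;Y|U)=\sum_{k\ge k_1}w(k)[\bar H_{t-1}(k-1)-\bar H_{t-1}(k)], \tag{7}$$
$$I_T(X;Y|U)=\sum_{k\ge k_1}w(k)[\bar H_{t-1}(k-1)-\bar H_{t}(k)], \tag{8}$$
$$I_T(X;Y|S)=\bar H_{t-1}(t-1)-\bar H_t(t). \tag{9}$$

We shall repeatedly use the following fact. A sum of $n/N$ adapted increments with second moments $O(N^2)$ differs from the sum of their conditional means by $O(\sqrt{nN})=o(n)$ in $L^2$. Random $o(n)$ terms below are understood in probability. Write $\Sigma=\sum_t\gamma_t$.

**The final equivocation.** Let $\bar A(k)=\bar H_{t-1}(k)-(n-k)(C-\lambda)$. Obtain $\bar w$ from $w$ by replacing $A_j$ with $\bar A$ in the numerator. By Lemma 1(a), $|\bar A-A_j|\le KN$. Since $\eta N\to0$, it follows that $\bar w=(1+o(1))w$.

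The inequality $u\le e^u-1$ gives
$$\eta\,\bar w(k)[\bar A(k)-\bar A(k-1)]\le\bar w(k-1)-\bar w(k).$$
Summing over $k\ge k_1$ and using (7), we obtain
$$C-\lambda-I_V(X;Y|U)\le B+o(1),\qquad B=\min\{C,\ w(k_1)/\eta\}.$$
Together with (5), this yields
$$I_V(X;Y|U)-I_T(X;Y|U)\ge\gamma_t-B-o(1).$$

Put $\delta(k)=H_{j+1}(k)-H_j(k)$. The differences between (7) and (8) telescope over the block, and the new label removes at most $\log M_0=o(N)$ of entropy on average. Therefore
$$\mathbf E\Big[\sum_{k\ge k_1}w(k)\delta(k)\,\Big|\,F_j\Big]\ge\sum_{t=jN+1}^{k_1}\gamma_t-NB-o(N). \tag{10}$$

On the other hand, by the definition of $\Psi_j$,
$$\Psi_{j+1}-\Psi_j=\frac1\eta\log\Big(1+\sum_{k=jN}^{k_1-1}w(k)\Big)-\frac1\eta\log\sum_{k\ge k_1}w(k)e^{-\eta\delta(k)}.$$
Each weight in the first sum is $(1+o(1))w(k_1)$, so the first term is at least $NB-o(N)$. This cancels the loss $NB$ in (10). By Hoeffding's lemma, the second term is at least
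$$\sum_{k\ge k_1}w(k)\delta(k)-\frac\eta2\max_k\delta(k)^2.$$
By Lemma 1(b), the quadratic terms have total mean $O(\eta Nn)=o(n)$. Summing over the blocks gives
$$H_{\rm end}\ge\Sigma-n\mu(\lambda)-o(n). \tag{11}$$

**The likelihood ratio.** The labels reveal $\Lambda_{jN}$ to within $1$, and its increments over blocks are $O(N)$. By (4),
$$\Lambda_n\le nD_0-\Sigma+o(n). \tag{12}$$

**The total saving.** Up to time $t_0$ the looks are plain, so $H_j(t_0)$ is a supermartingale. Hence $H_{t_0/N}(t_0)\le H_0(t_0)+o(n)$.

In each later block, (6) and (9) show that the decrease $H_j(jN)-H_{j+1}(k_1)$ has conditional mean at least $N(C-\Gamma)-K_0\sum_t\gamma_t-o(N)$, where the sum is over the block. These decreases add up to at most $H_{t_0/N}(t_0)$. Thus
$$K_0\Sigma\ge(n-t_0)(C-\Gamma)-H_0(t_0)-o(n)=n\mu(\Gamma)-o(n). \tag{13}$$

**The change of measure.** Suppose that $\mu(\Gamma)>K_0\mu(\lambda)$. By (11) and (13), $\mathbf EH_{\rm end}$ grows linearly in $n$. Put each output $Y_t$ in position $\sigma_t$ and apply the decoder of assumption (c). Its list is a function of the final record, so by Fano's inequality its error probability is bounded away from zero.

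Given $\mathbf X$ and $\sigma$, each $T_t$ is a function of the earlier outputs. Hence $e^{\Lambda_n}$ is exactly the likelihood ratio of the output with respect to $W^n$, and for every $u$,
$$\Pr\{\text{error},\ \Lambda_n\le nu\}\le e^{n(u-E)}.$$
By (12) and (13), the left side is bounded away from zero whenever $u>D_0-\mu(\Gamma)/K_0$. Thus $\mu(\Gamma)\le K_0(D_0-E)$. ∎

### 4.4 Wrapping up

By (3), $r\le C-2\tau$. Let
$$\lambda_0=r/2,\qquad\lambda_{s+1}=\min\{\lambda_s+c_0\sqrt{\lambda_s},\ C-2\tau\}.$$
Until the cap is reached, $\lambda_{s+1}/c_0^2\ge\sqrt{\lambda_s/c_0^2}$. Hence $\lambda_s$ exceeds a positive constant after $\log_2\log(e+1/r)+K$ steps, and each further step adds a positive constant. The sequence therefore reaches $C-2\tau$ at some step $s^*\le\log_2\log(e+1/r)+K$.

Suppose that $D_0-E<K_0^{-s^*}r/2$. Starting from $\mu(\lambda_0)\ge r/2$, Lemma 3 gives by induction $\mu(\lambda_s)\ge K_0^{-s}r/2$ for all $s\le s^*$. This contradicts $\mu(C-2\tau)\le0$. Therefore
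$$D_0-E\ge K_0^{-s^*}\,\frac r2\ge\frac{c\,r}{\log^K(e+1/r)},$$
which proves Theorem 3.

## 5. Derivation of the Broadcast Results

### 5.1 The converse parts

Take a sequence of codes that attains $(E_y,E_z)$. Discard every message pair whose conditional error probability, at either receiver, exceeds four times the average. Among the rest, keep the pairs whose codewords have the most frequent composition $P_n$. This leaves a set $\mathcal B_n$ of $e^{nR-o(n)}$ pairs, and $P_n\to P$ along a subsequence.

**Lemma 4.** *Let $I(P,V)<R$. Suppose that $V=W_2$, or that $W_2$ is positive and $D(V\|W_2|P)<E_z$. Then some cloud of $\mathcal B_n$ has equivocation at least $n(R-I(P,V))-o(n)$ over $V$.*

*Proof.* The weak decoder has vanishing error probability over $V$, uniformly on $\mathcal B_n$. For $V=W_2$ this is clear. In the other case, Chebyshev's inequality for the log-likelihood ratio bounds this probability by $e^{n(u-E_z)+o(n)}+o(1)$, for any $u>D(V\|W_2|P)$.

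Draw $(M,I)$ uniformly from $\mathcal B_n$, and let $\mathbf Y$ be the output of $V$. Then $H(M,I|\mathbf Y)\ge n(R-I(P,V))-o(n)$, while $H(M|\mathbf Y)=o(n)$ by Fano's inequality. So the same lower bound holds for $H(I|M,\mathbf Y)$, and hence for some value of $M$. ∎

This cloud has rate at most $R_y$, and its maximal error probability over $W_1$ has exponent at least $E_y$. Suppose now that $V$ also satisfies the conditions of Section 3.2 with $W=W_1$, and that $R_y<C<R$. Since $I(P,V)\le C$, Lemma 4 and Theorem 3 give
$$E_y\le D_0-\phi(C-R_y). \tag{14}$$

**The setting of Theorem 1.** Let $R_c<R_y<C_p$. Take $Q$ uniform, and let $V$ be a BSC with crossover probability $p'$. If $E_z=0$, take $p'=p$. Otherwise, take $p'\in(p_z,p)$ so close to $p$ that $C_{p'}<R$.

Then (2) holds, with $\rho$ defined by
$$\log\frac{1-p_y}{p_y}=(1+\rho)\log\frac{1-p'}{p'}. \tag{15}$$
For every $P$, we have $C=C_{p'}$ and $D_0=d(p'\|p_y)$. One value of $\omega$ serves all $p'$ near $p$. Letting $p'\to p$ and then $R_y\downarrow R_c$ in (14), we find that the right limit is at most $d(p\|p_y)-\phi(R_{yz})$. The sphere-packing bound shows that the left limit is at most $d(p\|p_y)$.

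**The setting of Theorem 2.** The sphere-packing bound gives $E_y\le E_{sp}(R)$ for every $E_z$. Now let $E_z>E_{sp}(R)$. Take $R'$ with $\max\{R_y,R/2\}<R'<R$ and $E_{sp}(R')<E_z$. Put $D_0=E_{sp}(R',P,W)$.

If $D_0\le E_{sp}(R)/2$, then $E_y\le E_{sp}(R)/2$. This suffices once the constant $c$ in (1) is small. Otherwise, let $V$ attain $D_0$ and let $Q$ be its output distribution, so that $C=I(P,V)=R'$. We check the conditions of Section 3.2.

By convexity, $V$ minimizes $D(\cdot\|W|P)+\rho I(P,\cdot)$, where $-\rho$ is a subgradient of $E_{sp}(\cdot,P,W)$ at $R'$. Let $w_0$ be the smallest entry of $W$. The function $E_{sp}(\cdot,P,W)$ is at most $\log(1/w_0)$ at rate $0$, and it vanishes at rate $\log|\mathcal X|$. Hence
$$\frac{D_0}{\log|\mathcal X|}\le\rho\le\frac{\log(1/w_0)}{R'}.$$

No entry of $Q$ vanishes. Otherwise, moving $V$ toward $W$ would decrease the divergence with infinite slope, while increasing the mutual information at most linearly.

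The channel $V$ also minimizes $D(\cdot\|W|P)+\rho D(\cdot\|Q|P)$. This gives (2) on the support of $P$, and we define the other rows by (2). The normalizing sums in (2) are at most $1$ by Hölder's inequality. Averaging over $P$ gives
$$Q(y)\ge w_0^{1/(1+\rho)}Q(y)^{\rho/(1+\rho)}.$$
Thus all entries of $Q$, and then of $V$, are at least $w_0$.

So $\omega$ can be chosen to depend only on $W$ and $R$, and (14) gives $E_y\le E_{sp}(R')-\phi(R'-R_y)$. Letting $R'\uparrow R$ yields $J\ge\phi(R_{yz})$.

### 5.2 The direct parts

First, let both users decode an ordinary random code of rate $R$. In Theorem 1, take the uniform input and $R<C_p$. The two exponents exceed $d(p\|p_y)$ and $d(p\|p_z)$, because $p\le p_{cr}(p_y)\le p_{cr}(p_z)$. In Theorem 2, take a $P$ that maximizes $E_r(R,P,W)$. Both exponents then equal $E_{sp}(R)$. This establishes the values before the jump.

For the other side, we use the result of Averbuch and Merhav [7, Theorem 1 and (26)–(27)]. For any $P_{UX}$, constant composition superposition codes attain the exponents
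$$E_s=\min_T\Big\{D(T\|W_1|P_{UX})+\big[\min\{I_T(U,X;Y)-R,\ I_T(X;Y|U)-R_y\}\big]^+\Big\},$$
$$E_w=\min_T\Big\{D(T\|W_2|P_{UX})+\big[\max\{I_T(U,X;Z)-R,\ I_T(U;Z)-R_{yz}\}\big]^+\Big\}$$
for the strong and the weak user, where $T$ ranges over channels with input $(u,x)$.

Keep the same $P$, and in Theorem 1 set $R=C_p$. Let $U=X$ with probability $\theta$, and let $U$ be an erasure symbol otherwise, where $R_{yz}/R<\theta<1$. Then
$$E_s\ge\min\Big\{E_r(R,P,W_1),\ (1-\theta)E_r\Big(\frac{R_y}{1-\theta},P,W_1\Big)\Big\}. \tag{16}$$

We claim that $E_w>E_r(R,P,W_2)$. In both settings $E_r(R,P,W_2)=E_{sp}(R,P,W_2)$. The minimizer $V$ in the definition of $E_r$ is unique on the support of $P$ by strict convexity, and it satisfies $I(P,V)=R$.

Let $\bar T$ be the channel from $X$ to $Z$ induced by $T$. The objective in $E_w$ is at least
$$I_T(U;Z|X)+D(\bar T\|W_2|P)+[I(P,\bar T)-R]^+.$$
It can therefore equal $E_r(R,P,W_2)$ only at $T=V$. But there $I_T(U;Z)=\theta R>R_{yz}$, so the objective is larger. Compactness proves the claim.

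In Theorem 2, these codes thus meet the weak user's requirement for $E_z$ slightly above $E_{sp}(R)$. In Theorem 1, they meet it for $R_y$ slightly above $R_c$, since $E_s$ and $E_w$ are continuous in the rates. As $\theta\downarrow R_{yz}/R$, the right side of (16) tends to $(R_y/R)E_r(R,P,W_1)$. This gives the upper bounds on $J$.

Finally, in Theorem 2, the pair $(E_{sp}(R),E_{sp}(R))$ is attainable, and so is a pair with $E_z>E_{sp}(R)$. Since $J>0$, the segment joining them contains pairs that are not attainable. This completes the proofs of Theorems 1 and 2.

### 5.3 Small private rates and a numerical example

We now prove Proposition 1. For $R<C(W_2)$, an ordinary random code gives
$$E_y^*\ge E_r(C(W_2),P,W_1)>0.$$

For $R>C(W_2)$, Lemma 4 with $V=W_2$ supplies a cloud that cannot be decoded reliably over $W_2$. Let $b_2>0$ be the smallest Bhattacharyya distance between two rows of $W_2$. By the union–Bhattacharyya bound, the cloud contains two codewords at Hamming distance $d_H\le nR_y/b_2+o(n)$.

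Over $W_1$, one of these two codewords has error probability at least $\frac12w_0^{d_H}$, where $w_0$ is the smallest entry of $W_1$. Hence
$$E_y^*\le\frac{b_1}{b_2}R_y,\qquad b_1=\log\frac1{w_0}. \tag{17}$$
For small $R_y$ this lies below the previous lower bound, which proves the proposition. If $W_1$ is a BSC, the two-codeword error exponent allows us to take $b_1=-\frac12\log(4p_y(1-p_y))$.

Consider the channel of [6, Fig. 1], with $p_y=0.05$ and $p_z=0.3$, and let $E_z=0$. Here $p_{cr}(p_y)\approx0.187$, so Theorem 1 does not apply. We have $C(W_2)\approx0.0823$ nats, and the left limit is at least $0.249$. By (17), the right limit is at most $9.53R_y$. There is thus a jump whenever $0.057\le R_{yz}<C(W_2)$. At $R_{yz}=0.07$, for example, the exponent falls from at least $0.249$ to at most $0.118$.

Lists remove the restriction on $p_z$. Let $0<p_y<p_z<1/2$ and $E_z=0$. Allow the strong user a list of fixed size $L\ge\rho$, where $\rho$ is given by (15) with $p'=p_z$. Random codes attain the list exponent $\max_{0\le s\le L}\{E_0(s)-sR\}$, where $E_0$ is Gallager's function [14, Problem 5.20]. This is at least $d(p_z\|p_y)$ for $R<C(W_2)$.

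The derivation of (14) applies to lists without change. Hence there is a jump of at least $\phi(R_{yz})$ for every $0<R_{yz}<C(W_2)$. In the example above, $\rho\approx2.48$, so lists of size three suffice.

## Appendix

### A.1 Proof of Lemma 1

**(a)** The posterior of a codeword is proportional to the indicator that it agrees with the labels, times one factor in $[\omega/2,1]$ for each look. Inserting or deleting such a factor changes the log-posterior by at most $\log(2/\omega)$. This gives $0\le\ell_F(k)=O(n)$ and the first assertion.

For the second, compare $k-t$ plain looks with one given look followed by $k-t-1$ plain looks. From the first collection, delete the look at the given position if there is one, and a uniformly chosen look otherwise. What remains is distributed as the plain looks of the second collection. The two collections can thus be coupled to differ in one look, so $\ell_F(k)$ changes by at most $2\log(2/\omega)$.

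**(b)** We first choose the initial label. For the empty record, $\mathbf E\,\ell(n)\ge3\epsilon n$ and $\ell(n)=O(n)$. So $\Pr\{\ell(n)\ge2\epsilon n\}$ is bounded away from zero. Label values of probability below $1/(nM_0)$ have total probability at most $1/n$. We can therefore choose a value that has probability at least $1/(nM_0)$ and is produced by a codeword with $\ell(n)\ge2\epsilon n$.

Now let $F^+$ be obtained from a record $F$ by adding a label $\Theta$. By Bayes' rule,
$$\zeta(k):=\ell_F(k)-\ell_{F^+}(k)=\mathbf E[-\log\Pr(\Theta|F,Z_{t+1}^k)\,|\,\mathbf X,F]\ge0.$$
By Jensen's inequality,
$$\mathbf E[e^{\zeta(k)}|F,\Theta]\le\mathbf E\Big[\frac1{\Pr(\Theta|F,Z_{t+1}^k)}\,\Big|\,F,\Theta\Big]\le\frac1{\Pr(\Theta|F)}.$$
Hence $\mathbf Ee^{\zeta(k)}\le nM_0$, both for the chosen initial label and for all later labels. It follows that
$$\Pr\{\max_k\zeta(k)>N\}\le(n+1)nM_0e^{-N},\qquad \mathbf E\max_k\zeta(k)^2=O(N^2).$$

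By (a), the label determines every $\ell_F(k)$ to within $O(\sqrt n)$. Therefore
$$\mathbf E\max_k|\ell_{F_j}(k)-H_j(k)|^2=O(N^2). \tag{18}$$
Between $F_j$ and $F_{j+1}$ there are $N$ looks and one label. Combining (a), the bound on $\zeta$ and (18) proves (b). The same estimates show that $H_0(n)\ge\epsilon n$ for large $n$.

**(c)** Define $\Delta(\mathbf x,\mathbf x')=\sum_t\|V_{x_t}-V_{x'_t}\|_1$. By (2), $W_x\propto V_x^{1+\rho}Q^{-\rho}$, and so
$$W^n(\cdot|\mathbf x)\le e^{K\Delta(\mathbf x,\mathbf x')}W^n(\cdot|\mathbf x').$$
Recall that $E\ge\omega/2$. For a small constant $c_1$, every codeword $\mathbf x'$ with $\Delta(\mathbf x,\mathbf x')\le c_1n$ is then on the list with probability at least $1/2$ when $\mathbf x$ is sent. There are at most $2L$ such codewords.

Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $n$ plain looks $Z_1^n$. By (18) and the bounded differences inequality, the posterior probability of $\mathbf X$ is at most $e^{-\epsilon n/2}$ with probability tending to one. The same holds for $\mathbf X'$. Thus
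$$\Pr\{\Delta(\mathbf X,\mathbf X')\le c_1n\}\le2Le^{-\epsilon n/2}+o(1).$$

The position $\sigma_n$ is uniform and independent of $(\mathbf X,\mathbf X')$. It follows that the minimum mean squared error in estimating the vector $V_{X_{\sigma_n}}$ from $Z_1^n$ is at least a constant $c$. Withholding the last output can only increase this error. Pinsker's inequality then gives
$$H_0(n-1)-H_0(n)\ge2\tau$$
for some $\tau>0$ that depends only on $\omega$.

Finally, $H_0(k-1)-H_0(k)$ is non-increasing in $k$. Indeed, plain looks are exchangeable, and their outputs are independent given $\mathbf X$ and $\sigma$. Summing these differences proves (c). ∎

### A.2 Proof of Lemma 2

All distributions on $\mathcal Y$ in this proof have entries at least $\omega/2$. Divergences between them are therefore comparable to squared Euclidean distances. Put
$$q_S=\mathbf E[V_X|S],\quad q_U=\mathbf E[V_X|U],\quad a=\mathbf ED(q_S\|Q),\quad b=\mathbf ED(q_U\|Q),\quad\beta=[b-\lambda]^+.$$
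Then
$$I_V(X;Y|S)=C'-a,\qquad I_V(X;Y|U)=C'-b,\qquad b-a=\mathbf ED(q_U\|q_S).$$
The right side of (5) equals $C'-b+\beta-\gamma$. If $a\le\Gamma$, take $T=V$ and $\gamma=0$. Assume from now on that $a>\Gamma$.

For functions of $(s,x,y)$, let $\langle f,g\rangle=\mathbf E\sum_yf(S,X,y)g(S,X,y)$, with norm $\|\cdot\|$. It suffices to satisfy (4), (5) and
$$a+\|T-V\|^2\le K\gamma. \tag{19}$$
To see this, note that (2) implies
$$D(T\|W)+\rho D(T\|Q)=D'+\rho C'+(1+\rho)D(T\|V).$$
So (4) gives $D(T\|Q)\ge C'$. Writing $q_S^T=\mathbf E[T(\cdot|X,S)|S]$, we obtain
$$I_T(X;Y|S)=D(T\|Q)-\mathbf ED(q_S^T\|Q)\ge C'-K(a+\|T-V\|^2),$$
and (6) follows from (19). We now give two candidates for $T$.

**The first candidate.** Let $T=V+s(W-V)$, where $s$ is a small constant multiple of $\beta$. By convexity, $D(T\|W)\le(1-s)D'\le D'-s\omega/2$. Mutual information is Lipschitz on the channels considered here, so
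$$I_T(X;Y|U)\le C'-b+Ks\le C'-b+\beta/2.$$
Thus (4) and (5) hold with $\gamma=c\beta$, and $\|T-V\|^2\le K\gamma$.

**The second candidate.** Let $\Pi$ subtract from a vector in $\mathbb R^{\mathcal Y}$ the average of its entries. Define the bounded functions
$$\alpha=\Pi\log\frac{V_X}Q,\qquad g=\Pi\,\mathbf E\Big[\log\frac{q_U}Q\,\Big|\,S,X\Big].$$
Let $\xi=(1-\theta)\alpha+\theta(g-\alpha)$, with $0\le\theta\le1$, be the point of least norm on the segment from $\alpha$ to $g-\alpha$. Then
$$\langle\xi,\alpha\rangle\ge\|\xi\|^2,\qquad\langle\xi,g-\alpha\rangle\ge\|\xi\|^2.$$

Let $T=V+s\xi$ for a small constant $s$. By (2), $\Pi\log(V_X/W_X)=-\rho\alpha$. Hence
$$D(T\|W)=D'-\rho s\langle\xi,\alpha\rangle+D(T\|V),$$
$$I_T(X;Y|U)\le\mathbf ED(T(\cdot|X,S)\|q_U)=C'-b-s\langle\xi,g-\alpha\rangle+D(T\|V).$$
Since $D(T\|V)\le Ks^2\|\xi\|^2$, both (4) and (5) hold with $\gamma=c\|\xi\|^2$. Again $\|T-V\|^2\le K\gamma$.

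We choose the candidate with the larger $\gamma$. To obtain (19), it remains to prove
$$a\le K(\beta+\|\xi\|^2). \tag{20}$$
If $C'-a<\tau/2$, then $b\ge a>\lambda+\tau/2$, so $\beta>\tau/2$ and (20) holds. Assume therefore that $C'-a\ge\tau/2$.

**An upper bound on $\|g\|$.** Let $f=V_X-q_S$. Since $\mathbf E[f|S]=0$,
$$\langle f,\alpha\rangle=\mathbf E\sum_y(V_X-q_S)\log\frac{V_X}{q_S}\ge C'-a\ge\frac\tau2,$$
$$0\le\langle f,g\rangle=\mathbf E\sum_y(q_U-q_S)\log\frac{q_U}{q_S}\le K(b-a).$$
Pairing $f$ with $\xi=(1-2\theta)\alpha+\theta g$ gives $|1-2\theta|\le K(\|\xi\|+b-a)$. Since $g/2=\xi-(1-2\theta)(\alpha-g/2)$, we conclude that
$$\|g\|\le K(\|\xi\|+b-a). \tag{21}$$

**A lower bound on $\|g\|$.** Let $b_S=\mathbf E[D(q_U\|Q)|S]$ and $G_S=\mathbf E[\sum_yg^2|S]^{1/2}$. Then
$$b_S\le\mathbf E\Big[\sum_y(q_U-Q)\log\frac{q_U}Q\,\Big|\,S\Big]=\mathbf E\Big[\sum_y(V_X-Q)\,g\,\Big|\,S\Big]\le KG_S.$$
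Expanding the logarithm to first order gives
$$\mathbf E[g|S]=\Pi(q_S/Q-1)+O(b_S).$$
Hence the entries of $\Pi(q_S/Q-1)$ are at most $KG_S$ in absolute value. The vector $q_S/Q-1$ has mean zero under $Q$, so its entries are bounded by its oscillation, which $\Pi$ does not change. Therefore $D(q_S\|Q)\le KG_S^2$, and $a\le K\|g\|^2$.

Combining this with (21) gives
$$\sqrt a\le K_1(\|\xi\|+b-a),$$
where $K_1$ does not depend on $c_0$. Since $a>\Gamma$,
$$b-a\le\beta+\lambda-\Gamma\le\beta+c_0\sqrt a.$$
With $c_0=1/(2K_1)$, we get $\sqrt a\le2K_1(\|\xi\|+\beta)$. As $\beta$ is bounded, (20) follows. ∎

## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[2] J. Körner and K. Marton, "General broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[3] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

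[4] R. G. Gallager, "Capacity and coding for degraded broadcast channels," *Probl. Peredachi Inf.*, vol. 10, 1974.

[5] J. Körner and A. Sgarro, "Universally attainable error exponents for broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[6] Y. Kaspi and N. Merhav, "Error exponents for broadcast channels with degraded message sets," arXiv:0906.1339.

[7] R. Averbuch and N. Merhav, "Exact random coding exponents and universal decoders for the asymmetric broadcast channel," arXiv:1702.08003.

[8] R. Averbuch, N. Weinberger and N. Merhav, "Expurgated bounds for the asymmetric broadcast channel," arXiv:1711.10299.

[9] D. Cao and V. Y. F. Tan, "Exact error and erasure exponents for the asymmetric broadcast channel," arXiv:1801.05112.

[10] L. Weng, S. S. Pradhan and A. Anastasopoulos, "Error exponent regions for Gaussian broadcast and multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

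[11] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583.

[12] S. Borade, B. Nakiboğlu and L. Zheng, "Unequal error protection: An information theoretic perspective," arXiv:0803.2570.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[14] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[15] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, 1967.

[16] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[17] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

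[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[19] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[20] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, 2018.
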